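# An Eckart–Young Theorem for the Log-Loss under Spectrally Weak Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Softmax regression is known to select singular-vector features when the data and the label are nearly independent and the alphabets are fixed. We extend this principle to high-dimensional sources whose mutual information may be arbitrarily large. The joint distribution is proportional to $e^{x^{\mathrm T}Jy}\mu(dx)\nu(dy)$, where the compactly supported measures $\mu,\nu$ satisfy a covariance bound under tilting. If the spectral norm of $J$ is below a dimension-free threshold, no network with $k$ output features can reduce the log-loss by more than a constant times the sum of the $k$ largest squared singular values of $J$. The constant tends to $1/2$ as the spectral norm tends to zero, uniformly in the width and the dimensions. If the marginals are also nearly isotropic, the truncated singular value decomposition is asymptotically optimal among all networks. The results apply to Boltzmann machines with spectrally weak interactions, and to sources made of any number of independent, sufficiently weak factors.

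## I. Introduction

Huang, Xu, Zheng and Wornell [1] gave an information theoretic account of the features learned by a classifier. They showed that the best $k$ features for a softmax layer are the leading singular functions of the canonical dependence matrix (CDM), which also solve a universal feature selection problem. The log-loss then falls by $\frac12\sum_{i\le k}\sigma_i^2$, the largest possible H-score. The theory is developed further in [2], [3].

The link with the log-loss rests on a Taylor expansion around independence. It requires the *Frobenius* norm of the CDM to tend to zero on fixed alphabets, so the data reveal almost nothing about the label. In a learning problem with many weak cues, each mode of dependence is weak but the total is large. The natural question is whether a small *spectral* norm suffices.

It does not suffice by itself. Let $Y$ be uniform on $N$ symbols, and let $X$ equal $Y$ with probability $p$ and be erased otherwise. Every nonzero $\sigma_i^2$ equals $p$, so the best two-dimensional H-score is $p$. Now place the $N$ weight vectors on a circle. Map each unerased input to a large multiple of its weight vector, and map the erasure to zero. The log-loss falls by almost $p\log N$. Thus two real features can exploit arbitrarily many modes, and a converse must exclude such codes.

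In this paper we prove such a converse for sources with a bilinear interaction $J$ and a tilting condition on the two reference measures. The features are arbitrary, and the bounds do not depend on the size of the logits.

- Theorem 1 bounds the gain of every width-$k$ network by the top $k$ singular values of $J$. For strongly log-concave reference measures it covers the full range $\|J\|<1$, and it fails at $\|J\|=1$.
- Theorems 2 and 3 treat small $\|J\|$ and nearly isotropic marginals. The truncated singular value decomposition (SVD) is then optimal up to a factor $1+o(1)$ at every width. Under a spectral gap, every nearly optimal feature is locally aligned with it.
- Theorem 4 recovers the optimal gain and features of [1] for any number of independent, sufficiently weak factors.

The rank restriction of a softmax layer was highlighted in [4]. Earlier spectral analyses bound the squared error of the logits [5], treat widths close to the number of labels [6], or expand the loss to second order [7]. Others truncate the pointwise mutual information to construct a good model [8], or take Gaussian data with linear encoders [9]. These analyses do not give a dimension-free converse against nonlinear features.

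Our proof uses stochastic localization [10] and the Gaussian decoupling of [11]. It also uses Gross's varying exponent [12], gradient contraction in the manner of Bakry and Émery [13], and a sub-Gaussian score estimate related to [14]. The new step is an interpolation that erases the dependence while the features are being revealed. The erasure acts in all directions, but the network is affected only in the $k$ directions in which its smoothed features vary. Restrictions to a few gradient directions play a related role in [15].

**Notations:** Logarithms are natural. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\tilde X=X-\mathbb EX$. All constants in $O(\cdot)$ are absolute.

## II. Preliminary and Definition

A softmax layer of width $k$ has features $s(x)\in\mathbb R^k$, weights $v(y)\in\mathbb R^k$ and a bias $b(y)$. These may be any bounded measurable functions, so $s$ may be computed by a network of any depth. The prediction, written as a density with respect to $P_Y$, is

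$$q(y|x)=\frac{e^{s(x)^{\mathrm T}v(y)+b(y)}}{\int e^{s(x)^{\mathrm T}v(y')+b(y')}P_Y(dy')}.$$

**Definition 1 (Gain).** The gain of the layer is $G(s,v,b)=\mathbb E\log q(Y|X)$. Its supremum over all layers of width $k$ is $G_k$.

For discrete labels, the gain is the entropy of $Y$ minus the log-loss. By Jensen's inequality,

$$G_k=\sup\Big\{\mathbb E L(X,Y):\ L=s(x)^{\mathrm T}v(y)+a(x)+b(y),\ \ \mathbb E_{P_XP_Y}e^L\le1\Big\},\tag{1}$$

where all functions are bounded. This formula is symmetric in $X$ and $Y$.

On finite alphabets, the SVD of the CDM gives the expansion

$$\frac{P_{XY}(x,y)}{P_X(x)P_Y(y)}=1+\sum_i\sigma_if_i(x)g_i(y),\tag{2}$$

with centered orthonormal families $(f_i)$ and $(g_i)$. The leading $f_i$ are the universal features. The H-score of [1] is

$$H(s,v)=\mathbb E[\tilde s(X)^{\mathrm T}\tilde v(Y)]-\tfrac12\operatorname{tr}\big(\operatorname{Cov}(s(X))\operatorname{Cov}(v(Y))\big).$$

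**Definition 2 (Bilinear Source).** Let $\mu$ and $\nu$ be compactly supported probability measures on two Euclidean spaces. The bilinear source with interaction $J$ is

$$P_{XY}(dx,dy)\propto e^{x^{\mathrm T}Jy}\mu(dx)\nu(dy).\tag{3}$$

We write the SVD as $J=\sum_i\lambda_iu_iw_i^{\mathrm T}$ with $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros. Its rank-$k$ truncation is $J_k$, and $S_k=\sum_{i\le k}\lambda_i^2$.

Every strictly positive distribution on finite alphabets takes this form after the symbols are embedded as vectors. The substantive assumption is the next one. A *tilt* of a measure $\omega$ is a probability measure proportional to $e^{z^{\mathrm T}x}\omega(dx)$.

**Definition 3 ($T$-Domination).** For $T>0$, the measure $\mu$ is $T$-dominated if every tilt of $e^{-T\|x\|^2/2}\mu(dx)$ has covariance at most $I/(1+T)$.

This is a form of semi-log-concavity [16], normalized so that the standard Gaussian gives equality. It holds for every $T$ if $\mu$ is 1-strongly log-concave, by the Brascamp–Lieb inequality. It also holds for every product measure whose coordinates are bounded in absolute value by $(1+T)^{-1/2}$. The following standard fact (cf. [11]) transfers the bound to other quadratic weights.

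**Lemma 1.** *Let $\omega$ be compactly supported, and suppose all its tilts have covariance at most $c^{-1}I$. If $0\preceq B\prec cI$, then all tilts of $e^{x^{\mathrm T}Bx/2}\omega(dx)$ have covariance at most $(cI-B)^{-1}$.*

*Proof.* See Appendix A. ∎

In particular, if $\mu$ is $T$-dominated and $0\preceq A\preceq TI$, then

$$\text{all tilts of } e^{-x^{\mathrm T}Ax/2}\mu(dx)\text{ have covariance at most }(I+A)^{-1}.\tag{4}$$

Hence $T$-domination implies $T'$-domination for $T'\le T$.

## III. A Converse for Softmax Layers

For $0<\epsilon<\min\{T,1\}$, put

$$t_0=\frac{\epsilon^2}{T},\qquad K=\frac{(1+T)^2}{1-\epsilon^2},\qquad r=\frac{\epsilon K}{\sqrt{T-t_0}},$$

$$C(\epsilon,T)=\frac{K^2(T+\epsilon^2)}{(T-t_0)(1-\epsilon^2)}\,(1+r)e^{r+r^2}.$$

**Theorem 1 (Spectral Converse).** *Let $\mu,\nu$ be $T$-dominated, and let $\|J\|\le\epsilon<\min\{T,1\}$. Then for every $k$,*

$$G_k\le \tfrac12\,C(\epsilon,T)\,S_k.\tag{5}$$

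*If moreover $\epsilon\le1/2$ and $T\ge\epsilon^{2/3}$, then $G_k\le\frac12\big(1+O(\epsilon^{2/3})\big)S_k$.*

*Proof.* See Appendix B. ∎

The singular values $\lambda_{k+1},\lambda_{k+2},\dots$ do not appear in (5), although they may carry almost all of the mutual information. No encoding can pack those modes into $k$ features as in the erasure example.

**Remark 1.** The condition $\epsilon<1$ is necessary. Take $J=1$ in dimension one, and let $\mu=\nu$ be the standard Gaussian restricted to $[-M,M]$. These measures are $T$-dominated for every $T$. The joint density is proportional to $e^{-(x-y)^2/2}$, so $G_1=I(X;Y)\to\infty$ as $M\to\infty$, while $S_1=1$.

## IV. Optimal Features

### A. The Optimal Gain

The *spectral layer* has $b=0$ and

$$s_i^*(x)=u_i^{\mathrm T}(x-\mathbb EX),\qquad v_i^*(y)=\lambda_iw_i^{\mathrm T}(y-\mathbb EY),\qquad i\le k.$$

**Theorem 2.** *Let $\|J\|\le\epsilon\le1/2$, and let $\mu,\nu$ be $\epsilon^{2/3}$-dominated. Suppose $\operatorname{Cov}(X)$ and $\operatorname{Cov}(Y)$ are at least $(1-\eta)I$, where $0\le\eta\le1$. Put $\Delta=\sqrt{\eta+\epsilon}$. Then for every $k$, each of*

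$$G_k,\qquad G(s^*,v^*,0),\qquad H(s^*,v^*)$$

*equals $\frac12(1+O(\Delta))S_k$.*

*Proof.* See Appendix C. ∎

The gain is about $k\epsilon^2/2$ when the top of the spectrum is flat, so it can be arbitrarily large. The hidden-layer analysis of [1] assumes that the neurons operate in their linear range. For the present sources, nonlinear layers cannot improve on a linear one to leading order.

### B. Feature Projection

In [1], a feature is scored by projecting the CDM onto its span. We give an analogue in which the span is taken locally. Let $W_t$ be an independent standard Brownian motion, and define the *field*

$$Z_t=JY+tX+W_t.\tag{6}$$

For a feature $s$, let $\Pi_t(z)$ be the orthogonal projection onto the column space of $\operatorname{Cov}(X,s(X)\mid Z_t=z)$. Its rank is at most $k$.

**Theorem 3.** *Let $\|J\|\le\epsilon\le1/2$, and let $\mu,\nu$ be $\epsilon^{2/3}$-dominated. Put $\Pi=\Pi_t(Z_t)$, where $t$ is independent and uniform on $[\epsilon^{4/3},\epsilon^{2/3}]$. Then every layer of width $k$ satisfies*

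$$G(s,v,b)\le\tfrac12\,\mathbb E\|\Pi J\|_{\mathrm F}^2+O(\epsilon^{2/3})S_k.\tag{7}$$

*If the hypotheses of Theorem 2 hold and $\lambda_k>0$, then also*

$$\Big(1-\frac{\lambda_{k+1}^2}{\lambda_k^2}\Big)\,\mathbb E\|(I-\Pi)J_k\|_{\mathrm F}^2\le2\big(G_k-G(s,v,b)\big)+O(\Delta)S_k.\tag{8}$$

*Proof.* See Appendix B. ∎

### C. Boltzmann Machines

These theorems cover discrete sources with dense interactions. Let $X$ and $Y$ have coordinates in $\{\pm1\}$, with

$$P_{XY}(x,y)\propto\exp\big(x^{\mathrm T}Jy+\tfrac12x^{\mathrm T}Ax+\tfrac12y^{\mathrm T}A'y+h^{\mathrm T}x+h'^{\mathrm T}y\big).$$

Here $A,A'$ are symmetric with zero diagonal, and $\alpha=\max\{\|A\|,\|A'\|\}$.

**Corollary 1.** *The following hold for every $k$.*

1. *If $\|J\|+\alpha<1/2$, then $G_k\le C'S_k$, where $C'$ depends only on $\|J\|$ and $\alpha$.*
2. *If $\max\{\|J\|,\alpha\}\le\epsilon\le1/10$, then $G_k\le\frac12(1+O(\epsilon^{2/3}))S_k$.*
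3. *If in addition $h=0$ and $h'=0$, then $G_k=\frac12(1+O(\epsilon^{1/3}))S_k$.*

*Proof.* See Appendix D. ∎

## V. Universal Features for Independent Factors

We next allow arbitrary finite factors, with no symmetry or domination assumption. Let $X=(X_1,\dots,X_n)$ and $Y=(Y_1,\dots,Y_n)$, where the pairs $(X_j,Y_j)$ are independent. Pool the modes in the expansions (2) of all the pairs, and list them as $(\rho_i,f_i,g_i)$ with $\rho_1\ge\rho_2\ge\cdots$. In this setting, put

$$S_k=\sum_{i\le k}\rho_i^2,\qquad s_i^*=f_i,\qquad v_i^*=\rho_ig_i.$$

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Suppose every symbol of every $X_j$ and $Y_j$ has probability at least $p$, and $\rho_1\le\epsilon\le cp^2$. Put $\Delta=(\epsilon/p^2)^{2/7}$. Then for all $n$ and $k$, both $G_k$ and $G(s^*,v^*,0)$ equal $\frac12(1+O(\Delta))S_k$.*

*Proof.* See Appendix E. ∎

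The case $n=1$ is the local regime of [1]. The error does not grow with $n$, so only each factor needs to be local. The network need not know the factorization, because $G_k$ is invariant under relabeling either alphabet.

The remaining singular values of the joint CDM are products of at least two $\rho_i$, so they are at most $\epsilon^2$. Whenever $\rho_k\ge\epsilon^2$, the feature $s^*$ therefore consists of $k$ leading universal features of the whole source.

## VI. Scoring and Comparing Networks

In the settings of Theorems 2 and 4, the optimal gain agrees with $H(s^*,v^*)$ up to $O(\Delta)S_k$. Thus the H-score of one explicit layer predicts the best log-loss of all networks of that width.

The same results control the predictions. Let $q$ be any layer of width $k$, with gain $G$, and let $q^*$ be the spectral layer. Their mean Bhattacharyya distance is

$$d(q,q^*)=-\mathbb E\log\int\sqrt{q(y|X)\,q^*(y|X)}\,P_Y(dy).$$

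**Corollary 2.** *Under the hypotheses of Theorem 2 or Theorem 4,*

$$d(q,q^*)\le\tfrac12(G_k-G)+\tfrac12(S_{2k}-S_k)+O(\Delta)S_k.$$

*Proof.* The normalized geometric mean of $q$ and $q^*$ is a layer of width $2k$. Its gain is $\frac12G+\frac12G(s^*,v^*,0)+d(q,q^*)$. Apply the theorem at widths $2k$ and $k$, and use $S_{2k}\le2S_k$. ∎

When the first $k$ modes dominate the next $k$, all nearly optimal networks therefore predict like the spectral layer, on the scale of the gain. All of these statements concern the optimization problem. They do not assert that a particular training algorithm solves it.

## Appendix

### A. Proof of Lemma 1

Let $\Lambda$ be the log-Laplace transform of $\omega$, so that $\nabla^2\Lambda\preceq c^{-1}I$. Up to a constant, the new log-Laplace transform is

$$\Lambda_B(z)=\log\int\exp\big(\Lambda(z+B^{1/2}g)-\|g\|^2/2\big)\,dg.$$

The block matrix $[(cI-B)^{1/2}\ \ B^{1/2}]$ has squared norm $c$. Hence

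$$c^{-1}\|z+B^{1/2}g\|^2\le z^{\mathrm T}(cI-B)^{-1}z+\|g\|^2.$$

It follows that $\Lambda(z+B^{1/2}g)-\frac12\|g\|^2-\frac12z^{\mathrm T}(cI-B)^{-1}z$ is jointly concave. Marginals of log-concave functions are log-concave by Prékopa's theorem. Thus $\nabla^2\Lambda_B\preceq(cI-B)^{-1}$. ∎

We will use one consequence of Taylor's formula repeatedly. If all tilts of the law of $V$ have covariance at most $\Sigma$, then

$$\mathbb Ee^{z^{\mathrm T}\tilde V}\le e^{z^{\mathrm T}\Sigma z/2}\quad\text{for all }z.\tag{9}$$

### B. Proofs of Theorem 1 and Theorem 3

Throughout, $t\in[t_0,T]$, and gradients are taken in $z$. We write $\nabla^2$ for the Hessian and $\triangle$ for the Laplacian. Define

$$\varphi_t(z)=\int e^{z^{\mathrm T}x-t\|x\|^2/2}\mu(dx),\qquad\chi_t(z)=\int\mathcal N(z;Jy,tI)\,\nu(dy),$$

$$m_t=\frac1{t+\epsilon^2}-\frac1{1+t}=\frac{1-\epsilon^2}{(t+\epsilon^2)(1+t)}.$$

**Lemma 2.** *Given $Z_t=z$, the variables $X$ and $Y$ are independent. The law of $X$ is $\mu_{t,z}\propto e^{z^{\mathrm T}x-t\|x\|^2/2}\mu(dx)$, with covariance at most $I/(1+t)$. All tilts of the conditional law of $Y$ have covariance at most $I$. The density $p_t$ of $Z_t$ equals $\varphi_t\chi_t$ times a constant independent of $t$, and*

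$$\frac{I}{t+\epsilon^2}\preceq-\nabla^2\log\chi_t\preceq\frac It,\qquad m_tI\preceq-\nabla^2\log p_t\preceq\frac It.\tag{10}$$

*Proof.* The factorization follows from the identity

$$x^{\mathrm T}Jy-\frac{\|z-Jy-tx\|^2}{2t}=z^{\mathrm T}x-\frac{t\|x\|^2}2-\frac{\|z-Jy\|^2}{2t}.$$

The conditional law of $Y$ is a tilt of $e^{-\|Jy\|^2/(2t)}\nu(dy)$, and $J^{\mathrm T}J/t\preceq TI$. By (4), its tilts have covariance at most $(I+J^{\mathrm T}J/t)^{-1}$. The bound for $X$ also follows from (4). Finally, $\nabla^2\log\varphi_t=\operatorname{Cov}(X|z)$ and

$$-\nabla^2\log\chi_t=t^{-1}I-t^{-2}J\operatorname{Cov}(Y|z)J^{\mathrm T}\succeq(tI+JJ^{\mathrm T})^{-1}.$$

These give (10). ∎

We now construct a conditional density $\pi_t(y|z)$, with respect to $P_Y$, that forgets $z$ as $t\uparrow T$. Let $\pi_{t_0}$ be the true conditional density of $Y$ given $Z_{t_0}$. For $t<T$, put

$$\kappa_t=\frac2{m_t(T-t)},\qquad R_t=\frac{T-t}{T-t_0},\qquad B_t=\nabla\log\chi_t+\frac{\kappa_t}2\nabla\log p_t.$$

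Define $\pi_t(y|z)=\mathbb E\,\pi_{t_0}(y|\Gamma_{t-t_0})$, where

$$d\Gamma_u=B_{t-u}(\Gamma_u)\,du+\sqrt{1+\kappa_{t-u}}\,dW'_u,\qquad\Gamma_0=z,$$

and $W'$ is a Brownian motion. Then $\pi_t(\cdot|z)$ is a probability density, and Kolmogorov's equation gives

$$\partial_t\pi_t=\tfrac12(1+\kappa_t)\triangle\pi_t+B_t^{\mathrm T}\nabla\pi_t.\tag{11}$$

Compact support supplies the regularity used below. On compact subintervals of $[t_0,T)$, all spatial derivatives of $B_t$ are bounded. Each spatial derivative of $\pi_{t_0}$ is at most a constant times $\pi_{t_0}$, uniformly in $y$, and the same then holds for $\pi_t$. The density $p_t$ has Gaussian tails. These facts justify the differentiations and integrations by parts.

Write $\xi_t=\nabla\log\pi_t$ for the score, and put

$$c_t=\frac{(1+T)R_t}{t+\epsilon^2},\qquad e_t=T+(K-1)\log\frac1{R_t}.$$

**Lemma 3.** *Fix $z$, a time $t<T$, a number $\theta\in(0,1)$ and an orthogonal projection $\Pi$ of rank at most $k$. For every probability density $\hat\pi$ with respect to $P_Y$,*

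$$\mathbb E_{\hat\pi}\|\Pi\xi_t(z,Y)\|^2\le c_t^2\Big[\frac{2\epsilon^2}\theta D\big(\hat\pi\,\|\,\pi_t(\cdot|z)\big)+\frac{\Omega_t(\Pi)}{1-\theta}\Big],\tag{12}$$

*where $\Omega_t(\Pi)=\min\{S_k,\ \|\Pi J\|_{\mathrm F}^2+2e_tS_k\}$. Moreover, $\sup_{z,y}\|\xi_t\|\to0$ as $t\uparrow T$.*

*Proof.* The initial score is $\xi_{t_0}(z,y)=J(y-\bar y(z))/t_0$, where $\bar y(z)=\mathbb E[Y|Z_{t_0}=z]$. By (10),

$$-\nabla B_t=\Big(\frac1{t+\epsilon^2}+\frac1{T-t}\Big)I+E_t,\qquad0\preceq E_t\preceq\Big(\frac1t-\frac1{t+\epsilon^2}+\frac{K-1}{T-t}\Big)I.$$

Here we used $1/(tm_t)\le K$. Integrating the linear equation for the Jacobian gives

$$\frac{\partial\Gamma_{t-t_0}}{\partial z}=\frac{t_0+\epsilon^2}{t+\epsilon^2}R_t\,N=t_0c_tN,$$

where $N$ solves $dN/du=-E_{t-u}(\Gamma_u)N$ from the identity. Since $E_t\succeq0$, we have $\|N\|\le1$. Integrating the upper bound on $E_t$ then gives $\|N-I\|\le e_t$.

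Draw the path $\Gamma$, and then draw $Y$ from $\pi_{t_0}(\cdot|\Gamma_{t-t_0})$. This $Y$ has density $\pi_t(\cdot|z)$. Differentiating the definition of $\pi_t$ yields

$$\xi_t(z,Y)=c_t\,\mathbb E\big[N^{\mathrm T}J\big(Y-\bar y(\Gamma_{t-t_0})\big)\,\big|\,Y\big].\tag{13}$$

This proves the last assertion, since $Y$ is bounded and $c_t\to0$.

Let $M=\Pi N^{\mathrm T}J$. It has rank at most $k$, and its singular values are bounded by those of $J$. Thus $\|M\|\le\epsilon$ and $\|M\|_{\mathrm F}^2\le S_k$. In the same way, $\|\Pi J\|_{\mathrm F}^2\le S_k$ and $\|M-\Pi J\|_{\mathrm F}\le e_t\sqrt{S_k}$. Hence $\|M\|_{\mathrm F}^2\le\Omega_t(\Pi)$.

Given the path, $Y$ satisfies (9) with $\Sigma=I$. Averaging that inequality over a Gaussian vector gives

$$\mathbb E\Big[e^{\frac\theta{2\epsilon^2}\|M(Y-\bar y)\|^2}\Big|\,\Gamma\Big]\le\det\Big(I-\frac\theta{\epsilon^2}MM^{\mathrm T}\Big)^{-1/2}\le\exp\frac{\theta\,\Omega_t(\Pi)}{2\epsilon^2(1-\theta)}.$$

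By (13) and Jensen's inequality, the same bound holds for $\mathbb E_{\pi_t}\exp\big(\theta\|\Pi\xi_t\|^2/(2\epsilon^2c_t^2)\big)$. Now (12) follows from the entropy inequality $\mathbb E_{\hat\pi}F\le D(\hat\pi\|\pi)+\log\mathbb E_\pi e^F$. ∎

Fix a layer $q$, and set

$$L(x,y)=\log q(y|x)-\log\int q(y|x')P_X(dx').$$

Then $\int e^{L(x,y)}P_X(dx)=1$ for every $y$. Jensen's inequality gives $G(s,v,b)\le\mathbb EL(X,Y)$. For a positive smooth function $\beta_t$, define

$$L_t(z,y)=\int L(x,y)\,\mu_{t,z}(dx),\qquad\psi_t(z)=\log\int\pi_te^{\beta_tL_t}dP_Y,\qquad\Psi(t)=\frac{\mathbb E\psi_t(Z_t)}{\beta_t}.$$

The function $L_t$ and its derivatives are bounded. Let $\hat\pi_t=\pi_te^{\beta_tL_t-\psi_t}$, and let $\hat{\mathbb E}$ denote expectation under $p_t(z)\hat\pi_t(y|z)\,dz\,P_Y(dy)$. Put $\mathcal D_t=\hat{\mathbb E}\log(\hat\pi_t/\pi_t)\ge0$.

The width enters through the next lemma.

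**Lemma 4.** *For $t<T$,*

$$\Psi'(t)\ge\frac{\beta_t'}{\beta_t^2}\mathcal D_t-\frac{\kappa_t^2}{8\beta_t}\hat{\mathbb E}\|\Pi_t\xi_t\|^2.$$

*Proof.* We drop the subscript $t$. Introduce the operators

$$\mathcal A=\tfrac12\big(\triangle+\nabla\log p^{\mathrm T}\nabla\big),\qquad\mathsf D=\partial_t+\tfrac12\nabla\log(\varphi/\chi)^{\mathrm T}\nabla.$$

We have $\partial_t\varphi=-\frac12\triangle\varphi$ and $\partial_t\chi=\frac12\triangle\chi$. Integration by parts therefore gives

$$\frac d{dt}\int Fp=\int(\mathsf DF)\,p,\qquad\int F_1(\mathcal AF_2)\,p=-\frac12\int\nabla F_1^{\mathrm T}\nabla F_2\;p.$$

The function $\varphi L$ solves the same equation as $\varphi$, so $\mathsf DL=-\mathcal AL$. Equation (11) reads $\mathsf D\pi=(1+\kappa)\mathcal A\pi$.

First hold $\beta$ fixed, and let $\zeta=\nabla\log(\hat\pi/\pi)=\beta\nabla L-\nabla\psi$. Then

$$\begin{aligned}\frac d{dt}\int\psi p&=\iint\Big[(1+\kappa)\frac{\hat\pi}\pi\mathcal A\pi-\beta\hat\pi\,\mathcal AL\Big]p\,dz\,dP_Y\\&=-\tfrac12\hat{\mathbb E}\big[(1+\kappa)\xi^{\mathrm T}\zeta-(\xi+\zeta)^{\mathrm T}(\zeta+\nabla\psi)\big]\\&=\tfrac12\hat{\mathbb E}\big[\|\zeta\|^2-\kappa\,\xi^{\mathrm T}\zeta\big].\end{aligned}$$

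The last step uses $\hat{\mathbb E}[\xi+\zeta\mid z]=0$, which holds because $\xi+\zeta$ is the score of $\hat\pi$.

Fix $z$, and write $\bar\xi=\hat{\mathbb E}[\xi|z]$. Then $\zeta=-\bar\xi+\zeta^\circ$, where $\zeta^\circ$ has conditional mean zero. The terms of $L$ that depend on only one variable do not contribute to $\zeta^\circ$. Hence

$$\zeta^\circ=\beta\operatorname{Cov}(X,s(X)\mid Z_t=z)\,\big(v(y)-\hat{\mathbb E}[v|z]\big),$$

which lies in the range of $\Pi_t(z)$. Completing the square gives

$$\hat{\mathbb E}\big[\|\zeta\|^2-\kappa\xi^{\mathrm T}\zeta\,\big|\,z\big]=(1+\kappa)\|\bar\xi\|^2+\hat{\mathbb E}\big[\|\zeta^\circ\|^2-\kappa(\Pi_t\xi)^{\mathrm T}\zeta^\circ\,\big|\,z\big]\ge-\frac{\kappa^2}4\hat{\mathbb E}\big[\|\Pi_t\xi\|^2\,\big|\,z\big].$$

Finally, the derivative of $\Psi$ with respect to $\beta$ is $\beta^{-2}\hat{\mathbb E}[\beta L-\psi]=\beta^{-2}\mathcal D$. ∎

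**Lemma 5.** *We have $\Psi(t_0)\ge G(s,v,b)$. If $\beta_T=(1+T)m_T$, then $\limsup_{t\uparrow T}\Psi(t)\le0$.*

*Proof.* By Jensen's inequality and conditional independence,

$$\Psi(t_0)\ge\mathbb EL_{t_0}(Z_{t_0},Y)=\mathbb EL(X,Y)\ge G(s,v,b).$$

Since $\mathsf D\pi=(1+\kappa)\mathcal A\pi$, the integral $\int\pi_t(y|z)p_t(z)\,dz$ is constant in $t$, and so equals one. Jensen's inequality then gives

$$\log\pi_t(y|z)\le\sup\|\xi_t\|\cdot\mathbb E\|z-Z_t\|.$$

By the last assertion of Lemma 3,

$$\limsup_{t\uparrow T}\Psi(t)\le\frac1{\beta_T}\log\int\mathbb E\,e^{\beta_TL_T(Z_T,y)}\,P_Y(dy).\tag{14}$$

Fix $y$, and let $F(z)=\log\int e^{L(x,y)}\mu_{T,z}(dx)$. The normalization of $L$ gives $\mathbb EF(Z_T)\le0$. Since $\nabla^2\log\varphi_T\preceq I/(1+T)$, for all $z,z'$ we have

$$L_T(z,y)\le F(z')+D(\mu_{T,z}\|\mu_{T,z'})\le F(z')+\frac{\|z-z'\|^2}{2(1+T)}.$$

We use the dual form of Talagrand's inequality [17]. If $Z$ has an $m$-strongly log-concave density and $f$ is bounded and measurable, then

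$$\mathbb E\exp\Big(\inf_{z'}\big\{f(z')+\tfrac m2\|Z-z'\|^2\big\}\Big)\le e^{\mathbb Ef(Z)}.$$

Taking $m=m_T$ and $f=\beta_TF$ gives $\mathbb Ee^{\beta_TL_T(Z_T,y)}\le1$. Substitute this into (14). ∎

*Proof of Theorem 1.* Put $g=K/(T-t_0)$. The definitions give

$$\frac{\kappa_tc_t}2=\frac{(1+T)(1+t)}{(1-\epsilon^2)(T-t_0)}\le g.$$

Choose

$$\theta=\frac r{1+r},\qquad\beta_t=\frac{1-\epsilon^2}{T+\epsilon^2}\exp\Big(-\frac{g^2\epsilon^2(T-t)}\theta\Big).$$

Then $\beta_T=(1+T)m_T$ and $\beta_t\ge\beta_Te^{-r-r^2}$. Apply Lemma 3 at each $z$, and insert the result into Lemma 4. Since $\beta_t'/\beta_t=g^2\epsilon^2/\theta$, the terms containing $\mathcal D_t$ cancel. We obtain

$$\Psi'(t)\ge-\frac{g^2}{2\beta_t(1-\theta)}\,\mathbb E\,\Omega_t(\Pi_t(Z_t)).$$

Integrating and using Lemma 5 gives

$$G(s,v,b)\le\frac{C(\epsilon,T)}2\cdot\frac1{T-t_0}\int_{t_0}^T\mathbb E\,\Omega_t(\Pi_t(Z_t))\,dt.\tag{15}$$

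As $\Omega_t\le S_k$, this proves (5).

For the second assertion, reduce $T$ to $\epsilon^{2/3}$ by (4). Then $t_0=T^2$, $K=1+O(T)$ and $r=O(T)$. Hence $C(\epsilon,T)=1+O(T)$. ∎

*Proof of Theorem 3.* Take $T=\epsilon^{2/3}$ in (15), and use the second bound in the definition of $\Omega_t$. The average of $\log(1/R_t)$ is one, so the average of $e_t$ is $T+K-1=O(T)$. This proves (7).

Let $\alpha_i=\|\Pi u_i\|^2\in[0,1]$, so that $\sum_i\alpha_i\le k$. Then

$$S_k-\|\Pi J\|_{\mathrm F}^2\ge\sum_{i\le k}(\lambda_i^2-\lambda_{k+1}^2)(1-\alpha_i)\ge\Big(1-\frac{\lambda_{k+1}^2}{\lambda_k^2}\Big)\|(I-\Pi)J_k\|_{\mathrm F}^2.$$

Combining this with (7) and Theorem 2 gives (8). ∎

### C. Proof of Theorem 2

Apply Lemma 1 to $e^{-T(\|x\|^2+\|y\|^2)/2}\mu\otimes\nu$, with $T=\epsilon^{2/3}$, $c=1+T$ and

$$B=\begin{pmatrix}TI&J\\J^{\mathrm T}&TI\end{pmatrix}.$$

The diagonal blocks of $(cI-B)^{-1}$ are at most $I/(1-\epsilon^2)$. So all tilts of $P_X$ and $P_Y$ have covariance at most $I/(1-\epsilon^2)$.

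Write $\mathcal M=\mathbb E[\tilde X^{\mathrm T}J_k\tilde Y]$. By (9) and the covariance bounds,

$$G(s^*,v^*,0)\ge\mathcal M-\frac{S_k}{2(1-\epsilon^2)^2},\qquad H(s^*,v^*)=\mathcal M-\tfrac12\big(1+O(\eta+\epsilon^2)\big)S_k.$$

In view of Theorem 1, it suffices to show that $\mathcal M=(1+O(\Delta))S_k$.

Use the field $Z=Z_\epsilon$. Let $\bar x,\bar y$ be the conditional means of $X,Y$ given $Z$, and let $\Sigma_X,\Sigma_Y$ be the conditional covariances. Both covariances lie between $0$ and $I$, and

$$\nabla(u^{\mathrm T}\bar x)=\Sigma_Xu,\qquad\nabla(w^{\mathrm T}\bar y)=J\Sigma_Yw/\epsilon.$$

By (10) and the Brascamp–Lieb inequality,

$$\operatorname{Var}F(Z)\le\epsilon\,\frac{1+\epsilon}{1-\epsilon}\,\mathbb E\|\nabla F\|^2\le3\epsilon\,\mathbb E\|\nabla F\|^2.\tag{16}$$

Thus $\operatorname{Cov}(\bar x)$ and $\operatorname{Cov}(\bar y)$ are at most $3\epsilon I$. With $\eta'=\eta+3\epsilon$, the law of total covariance gives

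$$\mathbb E(I-\Sigma_X)^2\preceq\mathbb E(I-\Sigma_X)\preceq\eta'I,$$

and likewise for $\Sigma_Y$.

By conditional independence, $\mathcal M=\sum_{i\le k}\lambda_i\operatorname{Cov}(u_i^{\mathrm T}\bar x,w_i^{\mathrm T}\bar y)$. We split this sum into three parts:

$$\mathcal M=\sum_{i\le k}\frac{\lambda_i^2}\epsilon\operatorname{Var}(u_i^{\mathrm T}Z)+\sum_{i\le k}\lambda_i\operatorname{Cov}\Big(u_i^{\mathrm T}Z,\ w_i^{\mathrm T}\big(\bar y-\tfrac1\epsilon J^{\mathrm T}Z\big)\Big)+\sum_{i\le k}\lambda_i\operatorname{Cov}\big(u_i^{\mathrm T}(\bar x-Z),\ w_i^{\mathrm T}\bar y\big).$$

The first part is $(1+O(\epsilon))S_k$, by (16) and $\operatorname{Cov}(Z)\succeq\epsilon I$.

For the second part, the decomposition $J=J_k+(J-J_k)$ gives

$$\mathbb E\sum_{i\le k}\|J(I-\Sigma_Y)w_i\|^2\le\eta'S_k+k\lambda_{k+1}^2\eta'\le2\eta'S_k.$$

By (16) and the Cauchy–Schwarz inequality, this part is at most $3\sqrt{2\eta'}\,S_k$ in absolute value.

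For the third part, we have

$$\mathbb E\sum_{i\le k}\lambda_i^2\|(I-\Sigma_X)u_i\|^2\le\eta'S_k,\qquad\sum_{i\le k}\|J\Sigma_Yw_i\|^2\le S_k.$$

The latter holds because $J$ is multiplied by a contraction of rank at most $k$. So this part is at most $3\sqrt{\eta'}\,S_k$ in absolute value. ∎

### D. Proof of Corollary 1

Tilts of the uniform measure on the cube have covariance at most $I$, and $\|x\|^2$ is constant there. Lemma 1 with $B=A+\alpha I$ shows that all tilts of $\mu\propto e^{x^{\mathrm T}Ax/2+h^{\mathrm T}x}$ have covariance at most $I/(1-2\alpha)$. The same holds for $\nu$.

Rescale $X$ and $Y$ by $a$, where $a^2=(1-2\alpha)/(1+T)$. The reference measures become $T$-dominated, the interaction becomes $J/a^2$, and $G_k$ is unchanged. Theorem 1 with $T=1$ proves the first claim. For the second, take $T=(2\epsilon)^{2/3}$. Then $\|J\|/a^2\le2\epsilon$ and $a^2=1-O(\epsilon^{2/3})$.

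The third claim follows from Theorem 2 once we show that the unscaled vector $V=(X,Y)$ has covariance at least $(1-O(\epsilon))I$. Let $\Theta$ be its full interaction matrix, so that $\|\Theta\|\le2\epsilon$, and put $\ell=\Theta V$. By symmetry $\mathbb EV=0$, and Lemma 1 gives $\operatorname{Cov}(V)\preceq I/(1-4\epsilon)$. Hence $\mathbb E\ell_i^2=O(\epsilon^2)$.

Let $\partial_if$ be half the difference between the values of $f$ at $V_i=1$ and $V_i=-1$. Conditioning on the other coordinates gives

$$\mathbb E[(V_i-\tanh\ell_i)f]=\mathbb E[\operatorname{sech}^2(\ell_i)\,\partial_if].\tag{17}$$

For a unit vector $u$, take $F=\sum_iu_i(V_i-\tanh\ell_i)$. By (17), $\mathbb E[F\,u^{\mathrm T}V]\ge1-O(\epsilon^2)$. Also,

$$\partial_i\tanh\ell_j=\Theta_{ij}\operatorname{sech}^2\ell_j+O(\Theta_{ij}^2),$$

and the symmetric matrix $(\Theta_{ij}^2)$ has row sums at most $4\epsilon^2$. Thus (17) with $f=F$ gives $\mathbb EF^2\le1+O(\epsilon)$. The Cauchy–Schwarz inequality yields $\mathbb E(u^{\mathrm T}V)^2\ge1-O(\epsilon)$. ∎

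### E. Proof of Theorem 4

Let $f(x_j)$ and $g(y_j)$ be the vectors of singular functions of the $j$th factor. They have at most $1/p$ coordinates. By orthonormality, their squared norms are at most $1/p$ at every symbol.

*Lower bound.* The logit of the spectral layer is $\sum_j\ell_j(x_j,y_j)$, where $\ell_j$ collects the selected modes of factor $j$. Each $\ell_j$ is centered in $y_j$, and $|\ell_j|\le\epsilon/p$. Therefore

$$\log\mathbb E_{P_{Y_j}}e^{\ell_j}\le\tfrac12e^{\epsilon/p}\,\mathbb E_{P_{Y_j}}\ell_j^2.$$

Summing over the factors gives $G(s^*,v^*,0)\ge(1-\frac12e^{\epsilon/p})S_k$.

*Upper bound.* We represent the source as a noisy observation of a Boltzmann machine. Put $\delta=p\Delta$. For each mode $i$, take a pair of uniform signs $(U_i,V_i)$ with correlation $\rho_i/\delta^2$, independently across modes. These correlations are at most $\Delta^{3/2}$.

Generate each factor from its own signs $u,u'$ through the independent channels

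$$P(x_j|u)=P_{X_j}(x_j)\big(1+\delta u^{\mathrm T}f(x_j)\big),\qquad P(y_j|u')=P_{Y_j}(y_j)\big(1+\delta u'^{\mathrm T}g(y_j)\big).$$

The perturbations are at most $\Delta$ in absolute value, so the channels are valid. By (2), their outputs have exactly the law of $(X,Y)$.

Suppose the signs of one factor are given any law $Q$, with mean $\bar u$. Its divergence from the uniform law is at least $\|\bar u\|^2/2$. The output then has density $1+\delta\bar u^{\mathrm T}f$, whose divergence from $P_{X_j}$ is at most $\delta^2\|\bar u\|^2/(2(1-\Delta))$. So each channel contracts divergence from its reference input by a factor of at most

$$\gamma=\frac{\delta^2}{1-\Delta}.$$

For product channels with product reference inputs, the contraction coefficient is the largest of the individual coefficients [18]. By the variational formula for divergence, every function $F$ therefore satisfies

$$\log\mathbb E\exp\big(\gamma^{-1}\mathbb E[F(X)|U]\big)\le\gamma^{-1}\log\mathbb Ee^{F(X)}.\tag{18}$$

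Given a layer, normalize its logit $L$ as in Appendix B, so that $\mathbb Ee^{L(X,y)}=1$ for every $y$. By (18), the function $\gamma^{-1}\mathbb E[L(X,y)|U=u]$ is admissible in (1) for the pair $(U,Y)$. Its expectation is $\gamma^{-1}\mathbb EL(X,Y)$. Repeating the argument on the other side gives

$$G_k(X;Y)\le\gamma\,G_k(U;Y)\le\gamma^2G_k(U;V).$$

The pair $(U,V)$ is a Boltzmann machine with $A=0$, $A'=0$ and diagonal interaction $\operatorname{artanh}(\rho_i/\delta^2)$. For small $c$, the second part of Corollary 1 gives

$$G_k(U;V)\le\tfrac12(1+O(\Delta))\,\delta^{-4}S_k.$$

Hence $G_k(X;Y)\le\frac12(1+O(\Delta))S_k$. ∎
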